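\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ethr}{e_{\mathrm{th}}}
\newcommand{\elim}{e_{\mathrm{lim}}}

\title{A Short Stability Proof for Gated Adaptive PD-like\\
Fault Tolerant Control under Bounded Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the stability theorem of Dallabona, Puig,
Blanke, and Papageorgiou for a gated adaptive PD-like controller. As in their
work, the lumped effect of disturbances, model errors, and faults is assumed
bounded. The Lyapunov function penalizes the adaptive gain only when it lies
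below a fixed level, so the switching adaptation rate is never differentiated.
With the gain coupling recommended by those authors and a gating offset above
an explicit threshold, one linear differential inequality yields boundedness
of the closed loop and any prescribed ultimate accuracy. The leakage and the
gating slopes may take any positive values. A separate, longer argument shows
that boundedness holds for every positive choice of the parameters when the
residual signal is bounded.
\end{abstract}

\noindent\textbf{Keywords:} adaptive gain, fault tolerance, leakage, ultimate
boundedness.

\section{Introduction}
\label{sec:intro}

A feedback gain that grows with the tracking error is one of the simplest ways
of giving a PD loop some tolerance to faults. The main tools for analyzing such
a gain are classical. Update laws driven by a squared output are surveyed by
Berger, Ilchmann, and Ryan~\cite{BIR}. Drift of the gain under disturbances is
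prevented by leakage, as proposed by Ioannou and Kokotovi\'c~\cite{IK}, or by a
dead zone, as in $\lambda$-tracking~\cite{IR}. The usual Lyapunov function for
an update law with leakage contains the squared distance of the adapted
parameter from a constant ideal value. More recently, Karafyllis and
Krstic~\cite{KK} obtained an assignable residual set for a dead-zone design,
with estimates involving the squared positive part of a gain deficit.

Dallabona, Puig, Blanke, and Papageorgiou~\cite{DPBP} combined leakage with a
gating mechanism, in which the adaptation rate depends on a residual-weighted
integral of the error excess. Their Theorem~1 asserts boundedness of the closed
loop and the existence of parameters achieving any prescribed accuracy. The
argument in~\cite{DPBP} appears to be the only earlier one for this controller.

That argument divides the squared gain by the adaptation rate. The rate must
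then be differentiated, and its derivative dominated by the leakage, although
the rate generally jumps when the error crosses the activation threshold. The
resulting bound~\cite[Eq.~(23)]{DPBP} does not depend on the adaptation
parameters. To obtain arbitrary accuracy, the Lyapunov equation is solved again
with the adapted gains held constant, and a required gain is read off. It is
not shown that the update law reaches or maintains this gain.

The proof given here avoids all of these steps. It follows the standard leakage
estimate (see~\cite{IK} and~\cite[Eqs.~(2.6)--(2.8)]{KK}), but keeps only the
positive part of the gain deficit, a quantity of the kind appearing
in~\cite[Eq.~(2.12)]{KK}. No novelty is claimed for these ingredients. The
contributions are:
\begin{itemize}
\item a proof of the design theorem from one differential inequality, with the
gain coupling of~\cite[Eq.~(26)]{DPBP}, an explicit lower bound on the gating
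offset, and arbitrary positive leakage (Theorem~\ref{thm:main});
\item a complementary proof that the boundedness assertion holds for all
positive parameters when the residual is bounded (Theorem~\ref{thm:all}).
\end{itemize}
Both results assume a bounded lumped perturbation, and neither uses any result
of~\cite{DPBP}.

\section{System Class and Problem Formulation}
\label{sec:problem}

The plant and the control law of~\cite{DPBP} are
\[
\ddot x=\xi(\mathbf x)+g(\mathbf x)u+\delta+f,
\qquad
u=\frac{-\hat\xi(\mathbf x)-(K_p+k)e-(K_d+ck)\dot e+\ddot x_r}{g(\mathbf x)}.
\]
Here $\mathbf x=[\,x\;\;\dot x\,]^\top$, the functions $\xi$ and $g$ are
locally Lipschitz, $|g|$ is bounded away from zero, $\delta$ is a disturbance,
and $f$ is a fault. The error $e\triangleq x-x_r$ is measured from a $C^2$
reference, and the baseline gains $K_p,K_d>0$ are given. The symbols $k$, $ck$,
$c$, $s$, and $\gamma$ stand for $\Delta K_p$, $\Delta K_d$,
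$c_{\mathrm{lin}}$, $s_p$, and $d(s_p)$ in~\cite{DPBP}.

Let $\ee\triangleq[\,e\;\;\dot e\,]^\top$. For a given
$Q=\mathrm{diag}(q_{11},q_{22})>0$, let $P=(p_{ij})>0$ solve
\[
A^\top P+PA=-Q,\qquad
A=\begin{bmatrix}0&1\\-K_p&-K_d\end{bmatrix}.
\]
The $(1,1)$ entry of this equation gives $p_{12}=q_{11}/(2K_p)>0$. With
$B=[\,0\;\;1\,]^\top$, define
\[
z\triangleq e+c\dot e,\qquad
y\triangleq B^\top P\ee=p_{12}e+p_{22}\dot e,\qquad
w\triangleq\hat\xi(\mathbf x)-\xi(\mathbf x)-\delta-f.
\]
The regressor $\Psi$ of~\cite{DPBP} equals $yz$, and the closed loop is
\begin{align}
\dot{\ee}&=A\ee-B(kz+w),\label{eq:e}\\
\dot k&=\gamma\,yz-\sigma k,\qquad
\gamma\triangleq\rho+\eta(|e|)\,s,\label{eq:k}\\
\dot s&=\begin{cases}
r\,(|e|-\ethr),&s>0,\\
\max\{r\,(|e|-\ethr),0\},&s=0,
\end{cases}\label{eq:s}
\end{align}
with $s(0)\ge0$. The signal $r$ is the residual and $\ethr>0$ is the activation
threshold. The slope is $\eta(a)=\eta_p$ for $a\ge\ethr$ and $\eta(a)=\eta_n$
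for $a<\ethr$. The design parameters $\rho,\eta_p,\eta_n,\sigma,c$ are positive.

\begin{assumption}
\label{ass:main}
The signal $w$ is measurable with $|w(t)|\le\bar w$, and $r$ is nonnegative and
locally integrable.
\end{assumption}

The bound on $w$ includes the model error. This is the standing hypothesis
of~\cite[Section~2]{DPBP}, in whose notation one may take
$\bar w=\|d\|_\infty+\|f\|_\infty$. The fault-detection property required there
of $r$ is not needed.

Solutions are locally absolutely continuous, and all differential relations
hold almost everywhere. At $|e|=\ethr$ the slope may take any value between
$\eta_n$ and $\eta_p$. This includes Filippov solutions, which exist locally
and can be continued while they remain bounded~\cite{Fil}. A bound or a
settling time is called \emph{uniform} if it depends on $w$ only through
$\bar w$, and on the initial state only through a bound on its norm.

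\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{%
The problem is to prove the three assertions of~\cite[Theorem~1]{DPBP}:
(i)~the signals $e,\dot e,\ddot e,k,ck$ are uniformly bounded, and $e$ is
uniformly ultimately bounded;
(ii)~for each $\elim>0$, the design parameters can be chosen so that
$|e(t)|\le\elim$ from some finite time on, for all admissible disturbances and
faults;
(iii)~the gain increments generated during a fault are enough to hold the
error within that limit.}}

\section{Proposed Approach}
\label{sec:approach}

The coupling is chosen as
\begin{equation}
c=p_{22}/p_{12},\qquad\text{so that}\qquad y=p_{12}z.
\label{eq:c}
\end{equation}
This relation is recommended as a tuning rule in~\cite[Section~5.1]{DPBP}. It
makes the regressor nonnegative, so any adaptation rate in excess of $\rho$ can
only push the gain upward.

A function that is nonincreasing in $k$ cannot be increased by this push.
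Accordingly, for a constant level $L>0$, define
\begin{equation}
m\triangleq\max\{L-k,0\},\qquad
V\triangleq\tfrac12\,\ee^\top P\ee+\frac{m^2}{2\rho}.
\label{eq:V}
\end{equation}
The function $V$ is continuously differentiable, with
$\partial V/\partial k=-m/\rho$, and does not contain the gating variable.

\section{Main Result}
\label{sec:main}

Given $\elim>0$, set
\[
e_*\triangleq\min\{\ethr,\elim\},\qquad
\lambda\triangleq\min\Bigl\{\sigma,\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)}\Bigr\}.
\]

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\elim>0$. Choose any
$\eta_p,\eta_n,\sigma>0$, take $c$ as in~\eqref{eq:c}, and take
\begin{equation}
\rho>\left(\frac{p_{12}\bar w^2+2\sigma}
{2\lambda\,\lambda_{\min}(P)\,e_*^2}\right)^{3}.
\label{eq:rho}
\end{equation}
Then every maximal solution of \eqref{eq:e}--\eqref{eq:s} is defined for all
$t\ge0$, and:
\begin{enumerate}
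\item[(i)] the signals $e,\dot e,\ddot e,k,ck,s$ are uniformly bounded;
\item[(ii)] there is a uniform time $T>0$, independent of $r$, such that
$|e(t)|\le\elim$ for all $t\ge T$;
\item[(iii)] the limit is maintained whenever the fault occurs: one $T$ serves
all $w$ with $|w|\le\bar w$, and if $\ee(0)=0$ and $k(0)\ge0$, then
$|e(t)|\le\elim$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L=\rho^{1/3}$ in~\eqref{eq:V}. By \eqref{eq:e}, \eqref{eq:k},
and~\eqref{eq:c},
\[
\dot V=-\tfrac12\,\ee^\top Q\ee
-p_{12}\Bigl[\Bigl(k+\frac{\gamma}{\rho}\,m\Bigr)z^2+zw\Bigr]
+\frac{\sigma}{\rho}\,mk.
\]
Using $\gamma\ge\rho$ and completing squares,
\[
k+\frac{\gamma}{\rho}\,m\ge k+m\ge L,\qquad
Lz^2+zw\ge-\frac{\bar w^2}{4L},\qquad
mk=m(L-m)\le\frac{L^2-m^2}{2}.
\]
Therefore
\begin{equation}
\dot V\le-\lambda V+\frac{p_{12}\bar w^2}{4L}+\frac{\sigma L^2}{2\rho}
=-\lambda\,(V-V_\infty),\qquad
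V_\infty\triangleq\frac{p_{12}\bar w^2+2\sigma}{4\lambda L},
\label{eq:Vdot}
\end{equation}
and $V(t)\le V_\infty+(V(0)-V_\infty)\exp(-\lambda t)$ on the interval of
existence. In particular, $\ee$ is uniformly bounded.

Condition~\eqref{eq:rho} says that
$V_\infty<V_*\triangleq\tfrac12\lambda_{\min}(P)e_*^2$. Choose $T>0$ with
$V(0)\exp(-\lambda T)\le V_*-V_\infty$. For $t\ge T$ one has $V\le V_*$, and
hence $|e|\le e_*$. If $\ee(0)=0$ and $k(0)\ge0$, then
$V(0)\le1/(2L)\le V_\infty$ because $\lambda\le\sigma$, so $|e|\le e_*$ from
$t=0$.

By~\eqref{eq:s}, $\dot s\le r|e|$ at all times, and $\dot s\le0$ for $t\ge T$
since $e_*\le\ethr$. Thus $s\le s(0)+\sup|e|\int_0^Tr\,dt$, so $\gamma yz$ is
bounded. Equation~\eqref{eq:k} gives $|k|\le|k(0)|+\sup|\gamma yz|/\sigma$, and
\eqref{eq:e} then bounds $\ddot e$. These bounds are uniform and exclude a
finite escape time.
\end{proof}

\begin{remark}
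The baseline gains are arbitrary, and with $k\equiv0$ a constant $w$ would
leave a steady error of size $|w|/K_p$, which may exceed $\elim$. The accuracy
is thus supplied by the increments $k$ and $ck$, as assertion~(iii) of the
problem requires.
\end{remark}

Theorem~\ref{thm:main} establishes all three assertions for parameters selected
by the designer. The argument in~\cite{DPBP} also selects a parameter, namely
$\sigma$, to obtain boundedness. Assertion~(i) may nevertheless be read as
applying to other tunings, including those with an indefinite regressor. The
next result covers this reading. Its extra hypothesis is already implicit
in~\cite{DPBP}, since the leakage condition~\cite[Eq.~(20)]{DPBP} requires the
constant $\sigma$ to exceed a fixed positive multiple of $r(t)$.

\begin{theorem}
\label{thm:all}
Let Assumption~\ref{ass:main} hold with $r(t)\le\bar r$, and let
$\rho,\eta_p,\eta_n,\sigma,c>0$ be arbitrary. Then every maximal solution of
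\eqref{eq:e}--\eqref{eq:s} is defined for all $t\ge0$, the signals
$e,\dot e,\ddot e,k,ck,s$ are uniformly bounded, and $e$ is uniformly
ultimately bounded.
\end{theorem}

The proof is longer than that of Theorem~\ref{thm:main} and independent of it.
It is given in Appendix~\ref{app:all}.

\section{Parameter Influence}
\label{sec:tuning}

\subsection{The Coupling $c$ and the Matrix $Q$}

The $(2,2)$ entry of the Lyapunov equation gives
$p_{22}/p_{12}=(1+K_pq_{22}/q_{11})/K_d$. Hence~\eqref{eq:c} can be met by
choosing $c$ for a given $Q$, or by choosing $Q$ for a given $c>1/K_d$. The
positioning example in~\cite{DPBP} is tuned in this way: the values $K_p=450$,
$K_d=35$, and $q_{22}/q_{11}=2.84\times10^{-4}$ give the reported
$c\approx3.22\times10^{-2}$.

\subsection{The Offset $\rho$ and the Slopes $\eta_p$, $\eta_n$}

Under \eqref{eq:c} and~\eqref{eq:rho}, inequality~\eqref{eq:Vdot} yields
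\[
\limsup_{t\to\infty}\|\ee(t)\|\le
\left(\frac{p_{12}\bar w^2+2\sigma}{2\lambda\,\lambda_{\min}(P)}\right)^{1/2}
\rho^{-1/6}.
\]
The threshold~\eqref{eq:rho} is only sufficient. It takes no credit for the
faster adaptation provided by the gate, and so it remains valid even if the
residual misses a fault. The slopes are unrestricted and can be chosen to
satisfy the guidelines $\rho\ll\eta_p$ and $\eta_n\ll\eta_p$ of~\cite{DPBP}.

\section{Conclusions}

For bounded lumped perturbations, the design theorem of~\cite{DPBP} follows
from a single linear differential inequality. Once the coupling makes the
regressor a square, a one-sided penalty on the gain reduces the role of the
gate in that inequality to the bound $\gamma\ge\rho$. A large offset then
brings the error below the activation threshold, after which the gating
variable cannot grow. With a bounded residual, boundedness also holds for every
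other positive tuning.

\appendix
\section{Boundedness for Arbitrary Tuning}
\label{app:all}

This appendix proves Theorem~\ref{thm:all}. The gain enters the Lyapunov
function only through a bounded angle, in the spirit of the Pr\"ufer
transformation~\cite{Pru}. The gating variable is bounded by the usual
dead-zone reasoning~\cite{IR,KK}. All estimates are made on the interval of
existence. The letter $C$ and the symbol $O(\cdot)$ involve constants that
depend only on the parameters, $\bar w$, and $\bar r$, unless stated otherwise.

\paragraph{Step 1: a differential inequality.}
Write $E=|e|$ and consider times at which $E>0$, so that
$\dot E=\dot e\sgn e$. For $\nu>0$ let
$h\triangleq(p_{22}+cp_{12})E+\nu|z|$, which is a norm of $\ee$. Then
\[
yz-h\dot E=p_{12}e^2+cp_{22}\dot e^2-\nu|z|\dot E.
\]
Fix $\nu$ so small that the right-hand side is at least a positive multiple of
$\|\ee\|^2$, and hence of $hE$. Since also $|z|\ge z\sgn e=E+c\dot E$, there is
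$\mu\in(0,1/c]$ such that
\begin{equation}
\frac{yz}{h}\ge\dot E+\mu E,\qquad \frac{|z|}{c}\ge\dot E+\mu E.
\label{eq:two}
\end{equation}
Put $\bar\eta=\max\{\eta_p,\eta_n\}$, $\chi_0=\min\{\eta_p,\eta_n\}/\bar\eta$,
and
\[
\Gamma\triangleq\rho+\bar\eta s,\qquad
\chi(a,s)\triangleq\frac{\rho+\eta(a)s}{\Gamma}\in[\chi_0,1],\qquad
\varepsilon\triangleq(\nu c^2\Gamma)^{-1/2}.
\]
Define
\[
\theta\triangleq\arccot\frac{k}{\varepsilon\Gamma h}\in(0,\pi),\qquad
F\triangleq\int_0^E\chi(a,s)\,da+\varepsilon\theta,
\]
and set $F=0$ when $E=0$. In all cases,
\begin{equation}
\chi_0E\le F\le E+\pi\varepsilon.
\label{eq:sandwich}
\end{equation}

First differentiate $F$ with $s$ held fixed, and write $\chi=\gamma/\Gamma$.
By~\eqref{eq:e},
\begin{equation}
\dot z=-ckz+O(h+1),\qquad \dot h=-\nu ck|z|+O(h+1).
\label{eq:z}
\end{equation}
Together with~\eqref{eq:k} and $\nu c^2\varepsilon^2\Gamma=1$, this gives
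\[
\varepsilon\,\frac{d}{dt}\cot\theta
=\frac{\dot k}{\Gamma h}-\frac{k\dot h}{\Gamma h^2}
=\chi\,\frac{yz}{h}+\frac{|z|}{c}\cot^2\theta
+\varepsilon\cot\theta\cdot O(1+1/h).
\]
Multiply by $-\sin^2\theta$. Using $|z|\ge\chi|z|$ and~\eqref{eq:two},
\[
\varepsilon\dot\theta
\le-\chi\Bigl(\frac{yz}{h}\sin^2\theta+\frac{|z|}{c}\cos^2\theta\Bigr)
+C\varepsilon\Bigl(1+\frac1E\Bigr)
\le-\chi\,(\dot E+\mu E)+C\varepsilon\Bigl(1+\frac1E\Bigr).
\]
The integral in $F$ contributes $\chi\dot E$, which cancels the term
$-\chi\dot E$. This remains true on the set of times where $E=\ethr$, since
$\dot E=0$ almost everywhere on that set.

Next consider the dependence on $s$. Since
$\cot\theta=\nu c^2\varepsilon k/h$ is proportional to $\varepsilon$,
\[
\frac{\partial(\varepsilon\theta)}{\partial\varepsilon}
=\theta-\sin\theta\cos\theta\in[0,\pi],\qquad
\frac{d\varepsilon}{ds}=-\frac{\bar\eta\varepsilon}{2\Gamma},\qquad
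\frac{\partial\chi}{\partial s}=\frac{\rho\,(\eta(a)-\bar\eta)}{\Gamma^2}
\in\Bigl[-\frac{\bar\eta}{\Gamma},0\Bigr].
\]
Thus $\partial_sF\le0$. If $E\ge\ethr$, then $\dot s\ge0$ and
$\dot s\,\partial_sF\le0$. If $E<\ethr$, then $|\dot s|\le\bar r\ethr$, and
$|\partial_sF|\le C\varepsilon$ because $\Gamma\ge\rho$. Adding the
contributions, there is a constant $C_0$ such that
\begin{equation}
\dot F\le-\mu\chi_0E+C_0\,\varepsilon\,(1+1/E)\qquad\text{whenever }E>0.
\label{eq:F}
\end{equation}

\paragraph{Step 2: bounds on $e$ and $s$.}
Call a level $a>0$ \emph{admissible} on a time interval if, throughout it,
\[
\pi\varepsilon\le a,\qquad C_0\,\varepsilon\,(1+1/a)\le\tfrac12\mu\chi_0a.
\]
On such an interval, $F>2a$ implies $E>a$ by~\eqref{eq:sandwich}, and then
$\dot F\le-\tfrac12\mu\chi_0a$ by~\eqref{eq:F}. The function $\max\{F,2a\}$ is
constant near the zeros of $e$, so it is locally absolutely continuous. It
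therefore decreases at rate at least $\tfrac12\mu\chi_0a$ until it reaches
$2a$, and stays there for the rest of the interval.

Since $\varepsilon\le(\nu c^2\rho)^{-1/2}$, some large level $a_0$, independent
of the initial state, is admissible at all times. Hence
$F\le M\triangleq|e(0)|+2a_0$ and $E\le M/\chi_0$ at all times, and
\[
|e(t)|\le 2a_0/\chi_0\qquad\text{for }t\ge 2M/(\mu\chi_0a_0).
\]
This is the uniform ultimate bound.

Since $\varepsilon\to0$ as $s\to\infty$, there is $S\ge s(0)$ such that
$a_1=\chi_0\ethr/2$ is admissible on every interval on which $s\ge S$. Once a
time $T_1=2M/(\mu\chi_0a_1)$ has elapsed in such an interval, $F\le2a_1$, so
$E\le\ethr$ and $\dot s\le0$. Each excursion of $s$ above $S$ starts at $S$,
and therefore
\[
s\le S+\bar r\,T_1M/\chi_0.
\]

\paragraph{Step 3: bounds on $\dot e$ and $k$.}
Constants may now also depend on a bound for the initial state. By Step~2,
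$y=(p_{22}/c)z+O(1)$, and $\alpha\triangleq\gamma p_{22}/c$ stays in an
interval $[\alpha_0,\alpha_1]\subset(0,\infty)$. Equations \eqref{eq:k}
and~\eqref{eq:z} become
\[
\dot k=\alpha z^2-\sigma k+O(|z|),\qquad \dot z=-ckz+O(|z|+1).
\]
The first gives $\dot k\ge-\sigma k-C$, so $k$ is bounded below. Let
$\kappa=c/\alpha_1$ and $U\triangleq\tfrac12z^2+\tfrac12\kappa(k-N)^2$ with
$N>0$. The inequality $2k(k-N)\ge(k-N)^2-N^2$ and Young's inequality for
$|k-N||z|$ yield
\[
\dot U\le\bigl[\,C-(c-\kappa\alpha)k-\kappa\alpha_0N\,\bigr]z^2
-\tfrac14\sigma\kappa(k-N)^2+C(1+N^2),
\]
with $C$ independent of $N$. Since $0\le c-\kappa\alpha\le c$ and $k$ is
bounded below, the bracket is at most $-1$ for large $N$. Then
$\dot U\le-\min\{2,\sigma/2\}\,U+C(1+N^2)$, so $z$ and $k$ are uniformly
bounded. The same follows for $\dot e=(z-e)/c$ and, by~\eqref{eq:e}, for
$\ddot e$. The whole state is bounded, so the solution is defined for all
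$t\ge0$.\qed

\begin{thebibliography}{9}

\bibitem{BIR}
T.~Berger, A.~Ilchmann, and E.~P. Ryan.
Funnel control -- a survey.
arXiv:2310.03449, 2023.

\bibitem{IK}
P.~A. Ioannou and P.~V. Kokotovi\'c.
Instability analysis and improvement of robustness of adaptive control.
\emph{Automatica}, 20(5):583--594, 1984.

\bibitem{IR}
A.~Ilchmann and E.~P. Ryan.
Universal $\lambda$-tracking for nonlinearly-perturbed systems in the presence
of noise.
\emph{Automatica}, 30(2):337--346, 1994.

\bibitem{KK}
I.~Karafyllis and M.~Krstic.
Deadzone-adapted disturbance suppression control for global practical IOS and
zero asymptotic gain to matched uncertainties.
arXiv:2311.07938, 2023.

\bibitem{DPBP}
A.~Dallabona, V.~Puig, M.~Blanke, and D.~Papageorgiou.
Adaptive PD-like fault tolerant controller for a class of nonlinear systems.
arXiv:2611.09702, 2026.

\bibitem{Fil}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}.
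Kluwer, Dordrecht, 1988.

\bibitem{Pru}
H.~Pr\"ufer.
Neue Herleitung der Sturm-Liouvilleschen Reihenentwicklung stetiger Funktionen.
\emph{Mathematische Annalen}, 95:499--518, 1926.

\end{thebibliography}

\end{document}
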